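# Nearly Optimal Polynomial-Time ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a single ReLU can be learned in polynomial time from $N$ noisy examples in $d$ dimensions. Least squares has error $\tilde O(d/N)$ under every bounded feature distribution. Efficient algorithms are known to reach this rate under extra conditions, such as symmetry of the features. Without them, the best exponent has been the $N^{-1/2}$ of GLMtron.

We determine the optimal exponent for every degree of asymmetry. Suppose that the noise level is $\sigma$ and that the laws of $\mathbf x$ and $-\mathbf x$ differ by a factor of at most $\kappa\in[1,\infty]$. We give a one-pass algorithm with error
$$\mathrm{poly}(d,\log N)\cdot\frac{1+\sigma^2\sqrt{\min\{\kappa,N\}}}{N}.$$
We then prove that no polynomial-time learner, proper or improper, improves the square root, assuming subexponential hardness of either Learning Parity with Noise (LPN) or Learning with Errors (LWE). In particular, the rate $\mathrm{poly}(d)/N^{1/2+c}$ is unattainable for general features, for every $c>0$.

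## 1 Introduction

For many regression problems, the error of the best estimator decays like $1/N$, while simple iterative methods are only known to achieve $1/\sqrt N$. The difference is a quadratic factor in the sample size. When the loss is non-convex, it is often unclear whether this factor comes from the analysis or from the demand for efficiency.

ReLU regression is a basic case. We observe $N$ independent copies of $(\mathbf x,y)$, where
$$y=f_{\mathbf w_*}(\mathbf x)+z,\qquad f_{\mathbf w}(\mathbf x):=\max\{\langle \mathbf w,\mathbf x\rangle,0\},\tag{1}$$
and $z$ is centered noise. We measure a predictor $f$ by its excess squared loss,
$$\mathrm{err}(f):=\mathbb E\,(f(\mathbf x)-f_{\mathbf w_*}(\mathbf x))^2 .$$
By the standard covering argument, least squares over a net of parameters has error $O(d\log N/N)$ (see Györfi et al., 2002), but this takes exponential time. The GLMtron algorithm of Kakade et al. (2011) is efficient and has error $\tilde O(1/\sqrt N)$.

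Symmetric features remove this gap. Wu et al. (2023) obtained a variance term of order $\sigma^2d/N$ for GLMtron under a symmetry condition. Ding et al. (2025) retained this term under differential privacy. They make one pass of mini-batch GLMtron, recalibrate the clipping on every batch, and use the reflection $\mathbf x\mapsto-\mathbf x$ to control the half of the space where the neuron is inactive. We use these ideas on a question that they do not consider:

*Can the fast rate be attained in polynomial time without symmetry? If not, how much does asymmetry cost?*

Our contributions are the following.

**1)** We propose Ellipsoid-GLMtron, which uses clipped mini-batch GLMtron updates as cutting planes. For $\kappa$-symmetric features its error is $(1+\sigma^2\sqrt{\min\{\kappa,N\}})/N$, up to a factor $\mathrm{poly}(d,\log N)$. The algorithm does not need to know $\kappa$ (Theorem 1).

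**2)** We prove a matching lower bound for polynomial-time learners, conditional on LPN or LWE (Theorem 3). It holds for Gaussian noise, for a known feature distribution, and in dimension $N^\gamma$ for any $\gamma>0$. Thus asymmetry has no effect on the statistical exponent, but it costs efficient learners a factor $\sqrt{\min\{\kappa,N\}}$.

**3)** The same reduction shows that efficiently learning monotone disjunctions under random classification noise requires a nearly quadratic dependence on $1/\epsilon$ (Corollary 4).

## 2 Related Work

**Learning a Single Neuron.** GLMtron applies to every monotone Lipschitz link, and its guarantee does not depend on the dimension. Its rate cannot be improved when $d\ge\sqrt N$, but this statistical obstruction leaves room for a bound of the form $\mathrm{poly}(d)/N$. The use of reflection for ReLUs goes back at least to Goel et al. (2018), and the adaptive clipping of Ding et al. (2025) builds on Varshney et al. (2022). Recent work treats other regimes, including adversarial labels with Gaussian features (Diakonikolas et al., 2026) and noiseless online regression (Doron-Arad et al., 2026).

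Combining noisy perceptron updates with changes of geometry or cutting planes is classical for halfspaces (Cohen, 1997; Blum et al., 1998). Chen et al. (2020) obtain separating directions from gradients restricted to a region. Diakonikolas et al. (2021) use the ellipsoid method for ReLUs when most labels are exact. Our algorithm draws on these ideas.

**Computational Lower Bounds.** Known reductions for a single ReLU concern misspecified labels (Goel et al., 2017; Diakonikolas et al., 2022). Model (1) is learnable in polynomial time, so a reduction for it must stop working once the sample is large enough. Daniely et al. (2013) proved a tradeoff of this kind for agnostic learning of halfspaces over sparse vectors.

Several ingredients of our reduction are known. Feige (2002) relates random parity constraints to conjunctions, and Goel et al. (2017) write a conjunction as a ReLU. Bangachev et al. (2025) turn a dense noisy equation into a sparse one by sampling a random preimage. Ma and Wu (2015) and Brennan et al. (2018) convert biased bits into Gaussians.

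The closest work is Diakonikolas et al. (2023), which exhibits a gap between $1/\epsilon$ and $1/\epsilon^2$ for halfspaces with random classification noise. Like ours, their hard target is rarely active. Their lower bound covers statistical query algorithms and low-degree tests, whereas ours covers all polynomial-time algorithms. To our knowledge, no reduction-based gap was previously known for well-specified ReLU regression, nor was the optimal dependence on asymmetry.

## 3 Preliminaries

**Notations:** Norms are Euclidean, and $\lesssim$ hides absolute constants. For a scalar or a vector $v$, we write $\mathrm{clip}(v):=v/\max\{1,\|v\|\}$. We assume $d\ge2$ and $N\ge3$.

**Definition 1 (Well-specified Model).** The data follow (1) with $\|\mathbf x\|\le1$ and $\|\mathbf w_*\|\le1$. Given $\mathbf x$, the noise $z$ is symmetric and satisfies $\mathbb P(|z|>t\mid\mathbf x)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$, where $\sigma\in(0,1]$ is known.

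**Definition 2 ($\kappa$-Symmetry).** The features are $\kappa$-symmetric if $\mathbb P(\mathbf x\in S)\le\kappa\,\mathbb P(-\mathbf x\in S)$ for every measurable set $S$. The value $\kappa=\infty$ imposes no condition. We write $\mathcal P(d,\sigma,\kappa)$ for the class of well-specified models with $\kappa$-symmetric features.

**Definition 3 (Efficient Learner).** A learner is efficient if it runs in time $\mathrm{poly}(N,d)$ and returns a function that can be evaluated in that time. The function need not be a ReLU.

We describe computations with exact real numbers. When the learner reads polynomially many bits, our reduction can be implemented with negligible total variation error.

Only the lower bound uses the following assumption. Let $q=q(m)\le\mathrm{poly}(m)$ be prime, and fix an explicit symmetric law for $e\in\mathbb F_q$ with
$$\rho:=\mathbb E\cos(2\pi e/q)\ge1/2 .$$
A *planted* equation with secret $\mathbf s\in\mathbb F_q^m$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$, where $\mathbf a$ is uniform and $e$ is independent of it. A *null* equation is uniform on $\mathbb F_q^m\times\mathbb F_q$.

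**Assumption 1 (Noisy Linear Equations).** For some such modulus and noise law, the following holds for every constant $C$. No randomized algorithm running in time $q^{C\sqrt m}$ distinguishes independent planted equations from independent null equations with advantage $1/2$, for all large $m$ and all $\mathbf s$.

**Remark 1.** For $q=2$ and noise rate $1/4$, this is $2^{\omega(\sqrt m)}$-hardness of LPN, as used in cryptography by Yu and Zhang (2016). The best known running time is $2^{O(m/\log m)}$ (Blum et al., 2003). For polynomial $q$ and rounded Gaussian noise, it is subexponential hardness of LWE, which is supported by the quantum reduction from worst-case lattice problems (Regev, 2009). Either version suffices.

## 4 Ellipsoid-GLMtron Algorithm

We first explain informally why the existing analysis loses too much. GLMtron moves against the vector $(f_{\mathbf w}(\mathbf x)-y)\mathbf x$. Its progress is governed by
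$$M_{\mathbf w}(\mathbf x):=(f_{\mathbf w}(\mathbf x)-f_{\mathbf w_*}(\mathbf x))\,\langle\mathbf x,\mathbf w-\mathbf w_*\rangle\ \ge0,$$
which satisfies $M_{\mathbf w}(\mathbf x)+M_{\mathbf w}(-\mathbf x)=\langle\mathbf x,\mathbf w-\mathbf w_*\rangle^2$. Under $\kappa$-symmetry, this identity guarantees a $1/(1+\kappa)$ fraction of the curvature of linear regression. All examples contribute noise, however, so the resulting bound is of order $\kappa\sigma^2d/N$.

Because $M_{\mathbf w}\ge0$ pointwise, the update keeps the correct orientation when we clip it or restrict it to a region. We can therefore handle the two sides of the neuron separately, each with its own noise level. We maintain an ellipsoid
$$\mathcal E=\{\mathbf w+\mathbf A\boldsymbol\theta:\|\boldsymbol\theta\|\le1\}$$
containing $\mathbf w_*$. The uncertainty about $\langle\mathbf w_*,\mathbf x\rangle$ is then $\|\mathbf A^\top\mathbf x\|$, and we clip each feature according to this quantity. Set
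$$\tau=\max\Big\{\sigma\sqrt{2\ln(2N^3)},\tfrac1N\Big\},\quad T=\lceil8d(d+1)\ln(2N^2)\rceil+1,\quad b=\Big\lfloor\frac NT\Big\rfloor,\quad\zeta=\frac{\ln N}{b},$$
and let $\mathbf u(\mathbf x)=\mathrm{clip}(\mathbf A^\top\mathbf x/\tau)$.

Call $\mathbf x$ *active* if $\langle\mathbf w,\mathbf x\rangle\ge0$, and *inactive* otherwise. Split each side into $2d$ *cells* according to the index $j$ and sign $s$ of the coordinate of $\mathbf u(\mathbf x)$ with largest magnitude, breaking ties by a fixed rule. On a cell $R$ of type $(j,s)$,
$$s\,u_j=|u_j|\ge\|\mathbf u\|/\sqrt d.\tag{2}$$
For a batch of $b$ examples and each of the two shifts $\mathbf h\in\{\mathbf 0,\ s\mathbf e_j/(4d)\}$, define
$$\mathbf g_{R,\mathbf h}=\frac1b\sum_{i:\,\mathbf x_i\in R}\mathrm{clip}\Big(\frac{f_{\mathbf w+\mathbf A\mathbf h}(\mathbf x_i)-y_i}{5\tau}\Big)\,\mathbf u(\mathbf x_i).$$
The noise level of the cell is estimated by
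$$\nu_R=C_0\sqrt{\zeta(\hat V_R+\zeta)},\qquad\hat V_R=\frac1b\sum_{i:\,\mathbf x_i\in R}\|\mathbf u(\mathbf x_i)\|^2,$$
where $C_0\ge1$ is a sufficiently large absolute constant.

> **Algorithm 1: Ellipsoid-GLMtron**
>
> If $N<T$, return $\mathbf 0$. Otherwise set $\mathbf w=\mathbf 0$ and $\mathbf A=2\mathbf I$. Repeat the following $T$ times, each time with a fresh batch.
>
> 1. If $\|\mathbf w\|>2$, set $\mathbf g=\mathbf A^\top\mathbf w$.
> 2. Otherwise, if some example has $|f_{\mathbf w}(\mathbf x_i)-y_i|>2\tau$, set $\mathbf g=(f_{\mathbf w}(\mathbf x_i)-y_i)\mathbf A^\top\mathbf x_i$.
> 3. Otherwise, if some cell and shift have $\|\mathbf g_{R,\mathbf h}\|>12d\,\nu_R$, set $\mathbf g=\mathbf g_{R,\mathbf h}$.
> 4. If none of these applies, **return** $\mathbf w$.
> 5. Use Fact 6 to replace $\mathcal E$ by an ellipsoid containing $\{\mathbf w+\mathbf A\boldsymbol\theta:\|\boldsymbol\theta\|\le1,\ \langle\mathbf g,\boldsymbol\theta\rangle\le\|\mathbf g\|/(2d)\}$.
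>
> If $\mathbf g=\mathbf 0$ or the loop finishes, return $\mathbf 0$.

**Theorem 1 (Utility Guarantee).** Algorithm 1 makes one pass over the data and uses $O(Nd^2)$ arithmetic operations. For every $\kappa\in[1,\infty]$ and every model in $\mathcal P(d,\sigma,\kappa)$, with probability at least $1-1/N$ its output $\hat{\mathbf w}$ satisfies
$$\mathrm{err}(f_{\hat{\mathbf w}})\lesssim\ln^3N\left(\frac{d^2+\sigma^2d^9}{N}+\sigma^2\min\Big\{\frac{d^{15/2}\sqrt\kappa}{N},\ \frac{d^3}{\sqrt N}\Big\}\right).$$

**Remark 2.** The square root arises as follows, ignoring factors of $d$, $\tau$ and $\ln N$. When the algorithm stops, the mean squared clipped uncertainty on the active side is $O(1/N)$. Reflection bounds the same quantity on the inactive side by $V=\min\{1,\kappa/N\}$. The prediction error on the inactive side is at most the noise in its updates, which is $\sqrt{V/N}$.

We have not optimized the powers of $d$. When $\kappa$ is small, the bounds for ordinary GLMtron have a better dependence on the dimension.

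## 5 Lower Bound

We now show that the dependence on $\kappa$ and $N$ in Theorem 1 is optimal for efficient learners. The hard ReLU is nonzero on a hidden event of small probability $p$. Its indicator is an average of characters, and all but about a $p$ fraction of them can be simulated from noisy equations. The missing characters change the mean of a label by about $p$ times its amplitude. This costs only about $p^2$ in divergence, which is the source of the quadratic gap.

Choose integers $k,\ell,r$ with $1\le\ell\le k\le q^r$ and $\ell r\ge m$. Identify $\mathbb F_q^r$ with the field of size $q^r$, and fix distinct elements $\pi_1,\dots,\pi_k$ of this field. Let $L_j:\mathbb F_q^r\to\mathbb F_q^m$ send $c$ to the first $m$ coordinates, over $\mathbb F_q$, of
$$(c,\ c\pi_j,\ \dots,\ c\pi_j^{\ell-1}).$$
Let $\Omega=(\mathbb F_q^r\times\mathbb F_q)^k$. For $\omega=((c_j,o_j))_{j\le k}\in\Omega$, define
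$$t_j(\omega)=\langle L_jc_j,\mathbf s\rangle+o_j,\qquad\chi_{\mathbf s}(\omega)=\mathbb 1[t_1=\dots=t_k=0].$$
For uniform $\omega$, we have $\mathbb E\chi_{\mathbf s}=p:=q^{-k}$.

**Lemma 2 (Simulation).** Let $\delta_0$ be the probability that a uniform vector in $\mathbb F_q^k$ has fewer than $\ell$ nonzero entries. There is a procedure, running in time $\mathrm{poly}(k,r,q)$ without knowledge of $\mathbf s$, that maps one equation to a pair $(\omega,\beta)\in\Omega\times[-1,1]$. The point $\omega$ is uniform, and:

1. for a planted equation, $\mathbb E[\beta\mid\omega]=\frac12(\chi_{\mathbf s}(\omega)-\Delta(\omega))$, where $|\Delta(\omega)|\le\delta_0$ for every $\omega$;
2. for a null equation, $\mathbb E[\beta\mid\omega]=0$.

**Remark 3.** The pointwise bound on $\Delta$ is essential. Treating each missing character as a failed simulation would allow only $1/\delta_0$ examples. The learner never sees which character was used, so the bound on the mean allows about $1/\delta_0^2$.

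**Theorem 3.** Suppose that Assumption 1 holds, and fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Let $\sigma=\sigma(N)\in(0,1]$ be efficiently computable. No efficient learner achieves
$$\mathrm{err}(\hat f)\le\frac{\sigma^2\sqrt\kappa}{N^{1+\gamma}},\qquad\kappa=N^\alpha,$$
with probability at least $2/3$ for all large $N$, all $d\le N^\gamma$ and all models in $\mathcal P(d,\sigma,\kappa)$. This remains true if $z\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf x$ and the feature distribution is known.

**Remark 4.** Since $\gamma$ is arbitrary, any fixed power of $d$ is absorbed. The exponent $1/2$ of $\kappa$ in Theorem 1 therefore cannot be lowered, even at the price of a larger polynomial in $d$. Taking $\alpha=\sigma=1$ rules out the distribution-free rate $\mathrm{poly}(d)/N^{1/2+c}$.

The additive $1/N$ is necessary for every learner. If $\mathbf x=\pm\mathbf e_1$ with total probability $1/(10N)$ and $\mathbf x=\mathbf 0$ otherwise, the sample usually contains no information about $\mathbf w_*$.

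**Corollary 4.** Under Assumption 1, for any constants $C,c>0$, no polynomial-time algorithm PAC learns monotone disjunctions on $\{0,1\}^d$ to error $\epsilon$ from $d^C\epsilon^{-2+c}$ examples with random classification noise of rate $2/5$. This includes improper learners.

**Remark 5.** Without a time limit, $O(d/\epsilon)$ examples suffice (Laird, 1988). Aslam and Decatur (1998) asked whether the quadratic dependence on $1/\epsilon$ in noise-tolerant simulations of statistical query algorithms can be avoided. Corollary 4 gives a conditional negative answer for efficient simulations.

## 6 Conclusion

Under subexponential hardness of LPN or LWE, the optimal polynomial-time rate for well-specified ReLU regression is $(1+\sigma^2\sqrt{\min\{\kappa,N\}})/N$, up to polynomial factors in $d$ and arbitrarily small powers of $N$. The upper bound is unconditional and follows from clipped mini-batch GLMtron updates and reflection. The lower bound shows that efficient fast rates require some assumption on the features. The optimal dependence on $d$ remains open.

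## A Auxiliary Results

**Fact 5 (Vector Bernstein inequality; Pinelis, 1994).** Let $X_1,\dots,X_b$ be i.i.d. vectors in a Euclidean space, with $\|X_i\|\le1$ and $\mathbb E\|X_i\|^2\le V$. For $\Lambda\ge1$, with probability at least $1-2e^{-\Lambda}$,
$$\Big\|\frac1b\sum_iX_i-\mathbb EX_1\Big\|\lesssim\sqrt{V\Lambda/b}+\Lambda/b.$$

**Fact 6 (Shallow cut; Grötschel et al., 1988, Chapter 3).** Let $\mathbf n\in\mathbb R^d$ be a unit vector. The set $\{\|\boldsymbol\theta\|\le1,\ \langle\mathbf n,\boldsymbol\theta\rangle\le1/(2d)\}$ lies in the ellipsoid with center $-\mathbf n/(2d+2)$, semi-axis $\frac{d+1/2}{d+1}$ along $\mathbf n$, and all other semi-axes equal to $\big(\frac{d^2-1/4}{d^2-1}\big)^{1/2}$.

The logarithm of its volume relative to the unit ball is at most
$$-\frac1{2(d+1)}+\frac{d-1}{2}\cdot\frac{3/4}{d^2-1}=-\frac1{8(d+1)}.\tag{3}$$

## B Ellipsoid-GLMtron

Each example belongs to one cell and is processed in $O(d^2)$ operations. Each ellipsoid update has the same cost, which gives the running time. If $N<T$, the zero predictor has error at most $1\le T/N$, and Theorem 1 holds. Assume from now on that $N\ge T$.

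### B.1 Concentration

Fix an iteration and condition on the earlier batches, so that $\mathbf w$ and $\mathbf A$ are fixed. Define
$$D(\mathbf x)=f_{\mathbf w}(\mathbf x)-f_{\mathbf w_*}(\mathbf x),\qquad G=\{\mathbf x:|D(\mathbf x)|\le3\tau\},\qquad V_R=\mathbb E[\mathbb 1_R\|\mathbf u\|^2],$$
and
$$\Psi_{\mathbf x}(t)=\mathbb E\big[\mathrm{clip}\big((t-z)/(5\tau)\big)\mid\mathbf x\big].$$
The function $\Psi_{\mathbf x}$ is nondecreasing, satisfies $|\Psi_{\mathbf x}|\le1$, and is odd by symmetry of $z$. Since $\mathbb P(|z|\le\tau\mid\mathbf x)\ge1/2$,
$$\Psi_{\mathbf x}(t')-\Psi_{\mathbf x}(t)\ge\frac{t'-t}{10\tau}\qquad\text{for }-4\tau\le t\le t'\le4\tau.\tag{4}$$
The expected update is
$$\bar{\mathbf g}_{R,\mathbf h}=\mathbb E\big[\mathbb 1_R\,\Psi_{\mathbf x}\big(f_{\mathbf w+\mathbf A\mathbf h}(\mathbf x)-f_{\mathbf w_*}(\mathbf x)\big)\,\mathbf u(\mathbf x)\big].$$

**Lemma 7.** With probability at least $1-1/N$, the following hold in every iteration.

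1. Every example in the batch has $|z_i|\le\tau$.
2. If $\mathbb P(G^c)>3\zeta$, the batch contains a point of $G^c$.
3. For every cell and shift, $\|\mathbf g_{R,\mathbf h}-\bar{\mathbf g}_{R,\mathbf h}\|\le\nu_R\lesssim\sqrt{\zeta(V_R+\zeta)}$.

**Proof.** Item 1 fails with probability at most $N^{-3}$ per example. Item 2 fails with probability at most $e^{-3\zeta b}=N^{-3}$ per iteration.

For item 3, the summands of $\mathbf g_{R,\mathbf h}$ and of $\hat V_R$ have norm at most $1$ and second moment at most $V_R$. Fact 5 with $\Lambda=10\ln N$ bounds each deviation by $O(\sqrt{\zeta(V_R+\zeta)})$. In particular $|\hat V_R-V_R|\le V_R/2+O(\zeta)$, so $\hat V_R+\zeta$ and $V_R+\zeta$ agree up to constant factors. Item 3 follows for large $C_0$.

There are at most $12dT\le12N^2$ applications of Fact 5. A union bound gives total failure probability at most $3N^{-2}\le1/N$. ∎

For the rest of this appendix we work on the event of Lemma 7.

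### B.2 Termination

**Lemma 8.** Every ellipsoid contains the ball $\mathcal B$ of radius $N^{-2}$ around $\mathbf w_*$, and the algorithm returns in Step 4.

**Proof.** The initial ellipsoid contains $\mathcal B$. Suppose the current one does, and write $\mathbf w'\in\mathcal B$ as $\mathbf w+\mathbf A\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le1$. We check that $\mathbf g\ne\mathbf 0$ and that $\boldsymbol\theta$ survives the cut.

*Step 1.* Since $\|\mathbf w'\|\le2<\|\mathbf w\|$, we have $\langle\mathbf g,\boldsymbol\theta\rangle=\langle\mathbf w,\mathbf w'-\mathbf w\rangle<0$.

*Step 2.* Since $|z_i|\le\tau$, the number $D(\mathbf x_i)$ has the sign of the residual and magnitude greater than $\tau$. The ReLU is nondecreasing and $1$-Lipschitz, so the same is true of $\langle\mathbf x_i,\mathbf w-\mathbf w_*\rangle$. As $\tau\ge N^{-2}$, replacing $\mathbf w_*$ by $\mathbf w'$ preserves the sign. Hence $\langle\mathbf g,\boldsymbol\theta\rangle<0$.

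*Step 3.* Put $\mathbf v=\mathbf w+\mathbf A\mathbf h$, and write $\mathbf u(\mathbf x)=c(\mathbf x)\mathbf A^\top\mathbf x/\tau$ with $0<c(\mathbf x)\le1$. Then
$$\langle\bar{\mathbf g}_{R,\mathbf h},\boldsymbol\theta-\mathbf h\rangle=\frac1\tau\,\mathbb E\big[\mathbb 1_R\,c(\mathbf x)\,\Psi_{\mathbf x}(f_{\mathbf v}(\mathbf x)-f_{\mathbf w_*}(\mathbf x))\,\langle\mathbf x,\mathbf w'-\mathbf v\rangle\big].$$
With $\mathbf w_*$ in place of $\mathbf w'$, the integrand is nonpositive by monotonicity. The expression is therefore at most $N^{-2}/\tau\le1/N\le\zeta\le\nu_R$. Using $\|\mathbf h\|\le1/(4d)$, $\|\boldsymbol\theta-\mathbf h\|\le2$ and $\|\mathbf g\|>12d\nu_R$, we obtain
$$\langle\mathbf g,\boldsymbol\theta\rangle\le\langle\mathbf g,\mathbf h\rangle+2\nu_R+\nu_R\le\frac{\|\mathbf g\|}{2d}.$$

Thus $\mathcal B$ is always retained. After $t$ cuts, (3) gives $N^{-2d}\le2^de^{-t/(8(d+1))}$. Hence $t\le8d(d+1)\ln(2N^2)<T$, and the algorithm returns in Step 4. ∎

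### B.3 Utility Guarantee

**Proof of Theorem 1.** Consider the iteration in which the algorithm returns. Step 1 did not apply, so $|D|\le2$. Step 2 did not apply, so items 1 and 2 of Lemma 7 give
$$\mathbb P(G^c)\le3\zeta.\tag{5}$$
Step 3 did not apply, so every cell and shift satisfy
$$\|\bar{\mathbf g}_{R,\mathbf h}\|\lesssim d\sqrt{\zeta(V_R+\zeta)}.\tag{6}$$
Finally, $\mathbf w_*\in\mathcal E$ implies $|D(\mathbf x)|\le\|\mathbf A^\top\mathbf x\|$. Therefore
$$|D(\mathbf x)|\le3\tau\|\mathbf u(\mathbf x)\|\qquad\text{on }G.\tag{7}$$
Let $V_+$ and $V_-$ be the sums of $V_R$ over the active and the inactive cells.

**Active cells.** Let $R$ be active of type $(j,s)$, and take $\mathbf h=s\mathbf e_j/(4d)$. On $R$, the shift increases a preactivation that is already nonnegative, so
$$f_{\mathbf w+\mathbf A\mathbf h}(\mathbf x)-f_{\mathbf w}(\mathbf x)=\frac{|(\mathbf A^\top\mathbf x)_j|}{4d}\ge\frac{\tau|u_j|}{4d}.$$
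The last quantity is at most $\tau$. By (4) and monotonicity, the shift increases $\Psi_{\mathbf x}$ by at least $|u_j|/(40d)$ on $R\cap G$. It does not decrease $\Psi_{\mathbf x}$ anywhere on $R$. With (2) and (5), this gives
$$s\,(\bar{\mathbf g}_{R,\mathbf h}-\bar{\mathbf g}_{R,\mathbf 0})_j\ge\frac{\mathbb E[\mathbb 1_{R\cap G}\,u_j^2]}{40d}\ge\frac{V_R-3\zeta}{40d^2}.$$
Comparing with (6) yields $V_R+\zeta\lesssim d^3\sqrt{\zeta(V_R+\zeta)}$, so $V_R\lesssim d^6\zeta$. Summing over the $2d$ active cells and using (7),
$$V_+\lesssim d^7\zeta,\qquad\mathbb E[D^2\mathbb 1_G\mathbb 1_{\rm active}]\lesssim\tau^2d^7\zeta.\tag{8}$$

**Reflection.** We have $\|\mathbf u(-\mathbf x)\|=\|\mathbf u(\mathbf x)\|\le1$, and the reflection of an inactive point is active. Hence $V_-\le1$ always, and $V_-\le\kappa V_+$ when $\kappa<\infty$. In all cases,
$$V_-\lesssim\min\{1,\ \kappa d^7\zeta\}.\tag{9}$$

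**Inactive cells.** On an inactive cell $R$ of type $(j,s)$ we have $f_{\mathbf w}=0$, so $D\le0$ throughout the cell. By (2), (4) and (7),
$$-s\,(\bar{\mathbf g}_{R,\mathbf 0})_j=\mathbb E[\mathbb 1_R\Psi_{\mathbf x}(|D|)|u_j|]\ge\frac{\mathbb E[\mathbb 1_{R\cap G}|D|\,\|\mathbf u\|]}{10\tau\sqrt d}\ge\frac{\mathbb E[\mathbb 1_{R\cap G}D^2]}{30\tau^2\sqrt d}.$$
Apply (6), and sum over the $2d$ inactive cells using Cauchy–Schwarz:
$$\mathbb E[D^2\mathbb 1_G\mathbb 1_{\rm inactive}]\lesssim\tau^2d^2\sqrt{\zeta(V_-+2d\zeta)}.\tag{10}$$

The set $G^c$ contributes at most $12\zeta$ to the error. Combining (8), (9) and (10),
$$\mathrm{err}(f_{\mathbf w})\lesssim\zeta+\tau^2d^7\zeta+\tau^2d^2\min\{\sqrt\zeta,\ d^{7/2}\sqrt\kappa\,\zeta\}.$$
We have $\zeta\lesssim d^2\ln^2N/N$. If $\tau>1/N$, then $\tau^2\lesssim\sigma^2\ln N$ and the theorem follows. If $\tau=1/N$, then (5) directly gives $\mathrm{err}(f_{\mathbf w})\le9\tau^2+12\zeta$, which also suffices. ∎

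## C Lower Bound

**Proof of Lemma 2.** Let $(\mathbf a,v)$ be the input equation. Draw $\boldsymbol\lambda\in\mathbb F_q^k$ uniformly. If it has fewer than $\ell$ nonzero entries, output a uniform $\omega$ and $\beta=0$.

Otherwise, the linear map $(c_j)_j\mapsto\sum_j\lambda_jL_jc_j$ is onto $\mathbb F_q^m$, because any $\ell$ of the vectors $(1,\pi_j,\dots,\pi_j^{\ell-1})$ form an invertible Vandermonde matrix. Use Gaussian elimination to draw $(c_j)_j$ uniformly from the preimage of $\mathbf a$. Draw the $o_j$ uniformly and independently, and set
$$\beta=\frac1{2\rho}\cos\Big(\frac{2\pi}q\Big(v+\sum_j\lambda_jo_j\Big)\Big)\in[-1,1].$$
The vector $\mathbf a$ is uniform and all preimages have the same size. Thus $\omega$ is uniform for every value of $\boldsymbol\lambda$, and so it is independent of $\boldsymbol\lambda$.

For a null equation, $v$ is uniform and independent of $(\omega,\boldsymbol\lambda)$, which gives item 2.

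For a planted equation, $v+\sum_j\lambda_jo_j=\langle\boldsymbol\lambda,\mathbf t(\omega)\rangle+e$, and $e$ is independent of $(\omega,\boldsymbol\lambda)$. By symmetry of $e$,
$$\mathbb E[\beta\mid\omega,\boldsymbol\lambda]=\tfrac12\cos\big(2\pi\langle\boldsymbol\lambda,\mathbf t(\omega)\rangle/q\big)$$
whenever $\boldsymbol\lambda$ has at least $\ell$ nonzero entries. The average of this cosine over all $\boldsymbol\lambda\in\mathbb F_q^k$ is $\mathbb 1[\mathbf t=\mathbf 0]=\chi_{\mathbf s}(\omega)$. The omitted values of $\boldsymbol\lambda$ contribute at most $\delta_0$ in absolute value, which gives item 1. ∎

**Proof of Theorem 3.** Suppose that such a learner exists. We construct a distinguisher that contradicts Assumption 1. Throughout, $m$ is sufficiently large.

**Parameters.** Choose $\eta\in(0,1/2)$ with $H_2(\eta)+\eta\le\gamma/2$, where $H_2$ is the binary entropy. Put $\ell=\lfloor\eta k\rfloor$ and $r=\lfloor\gamma k/4\rfloor$, and take the smallest $k$ with $\ell r\ge m$. Then $k=\Theta(\sqrt m)$ and $k\le q^r$. Set
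$$p=q^{-k},\quad\delta=p^{1-\gamma/2},\quad d=1+kq^{r+1},\quad N=\lceil p^{-2/\alpha}\rceil,\quad\mu=\frac1{100\,\delta\sqrt N}.$$
Counting vectors of small support gives $\delta_0\le p\,2^{H_2(\eta)k}q^{\eta k}\le\delta$. Since $N\ge p^{-2}$, we also have
$$k+1\le d\le p^{-\gamma/2}\le N^\gamma,\qquad\mu d\le1/100.\tag{11}$$

**The regression model.** Encode each of the $k$ blocks $(c_j,o_j)$ as a one-hot vector of length $q^{r+1}$. Concatenate these vectors, prepend a coordinate equal to $1$, and divide by $\sqrt{k+1}$. This defines a unit vector $\mathbf x(\omega)\in\mathbb R^d$.

Call the coordinate $(j,c,o)$ *bad* if $\langle L_jc,\mathbf s\rangle+o\ne0$. Let $\mathbf w_*$ be $\sigma\mu\sqrt{k+1}$ times the vector that equals $1$ in the first coordinate, $-1$ in the bad coordinates, and $0$ elsewhere. By (11), $\|\mathbf w_*\|\le\mu d\le1$. Moreover,
$$\langle\mathbf w_*,\mathbf x(\omega)\rangle=\sigma\mu\,\big(1-\#\{j:t_j(\omega)\ne0\}\big),$$
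so
$$f_{\mathbf w_*}(\mathbf x(\omega))=\sigma\mu\,\chi_{\mathbf s}(\omega),\qquad0\le f_{\mathbf w_*}(-\mathbf x(\omega))\le\sigma\mu k.\tag{12}$$

Draw $\omega$ uniformly. Let the feature be $-\mathbf x(\omega)$ with probability $p^2/(1+p^2)$, and $\mathbf x(\omega)$ otherwise. This law does not depend on $\mathbf s$. It is $p^{-2}$-symmetric, and $p^{-2}\le N^\alpha$. Adding independent $\mathcal N(0,\sigma^2)$ noise gives a model $P_{\mathbf s}\in\mathcal P(d,\sigma,N^\alpha)$.

**Simulating the sample.** Let $\varphi$ be the standard normal density, and define
$$h(\xi)=\Big(\frac{\varphi(\xi-\mu)}{\varphi(\xi)}-1\Big)\,\mathbb 1\big[|\xi-\mu/2|\le d\big].$$
We use three properties of $h$.

- The density ratio is $e^{\mu(\xi-\mu/2)}$, so (11) gives $|h|\le1/2$.
- The function $\varphi h$ is antisymmetric about $\mu/2$, so $\int\varphi h=0$.
- We have $\int\varphi h^2\le e^{\mu^2}-1\le2\mu^2$.

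To generate an example, obtain $(\omega,\beta)$ from Lemma 2. With probability $p^2/(1+p^2)$, output $(-\mathbf x(\omega),\sigma\xi)$ with $\xi\sim\varphi$. Otherwise output $(\mathbf x(\omega),\sigma\xi)$, where $\xi$ is drawn from the density $\varphi\cdot(1+2\beta h)$ by rejection sampling.

Suppose that the equations are planted. Let $Q$ be the law of a generated example. Under $Q$, given the feature $\mathbf x(\omega)$, the variable $y/\sigma$ has density $\varphi\cdot(1+(\chi_{\mathbf s}-\Delta)h)$. Let $P'$ agree with $P_{\mathbf s}$, except that this conditional density is $\varphi\cdot(1+\chi_{\mathbf s}h)$.

Given $\mathbf x(\omega)$, the KL divergence of $Q$ from $P'$ is at most the corresponding chi-square divergence, which is
$$\Delta^2\int\frac{\varphi h^2}{1+\chi_{\mathbf s}h}\le4\delta^2\mu^2.$$
Given $-\mathbf x(\omega)$, the KL divergence is at most $\mu^2k^2/2$ by (12). This case has probability at most $p^2$, and $pk\le\delta$ by (11). Therefore
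$$\mathrm{KL}(Q^{\otimes N}\,\|\,P'^{\otimes N})\le5N\delta^2\mu^2=5\cdot10^{-4}.$$
The laws $P'$ and $P_{\mathbf s}$ differ only through the truncation in $h$, so $\mathrm{TV}(P',P_{\mathbf s})\le2e^{-(d-1)^2/2}$. This is $o(1/N)$, because $d\ge q^r$ and $\ln N=O(k\ln q)$. Pinsker's inequality now gives
$$\mathrm{TV}(Q^{\otimes N},P_{\mathbf s}^{\otimes N})\le0.02.\tag{13}$$

**The distinguisher.** Run the learner on $N$ generated examples, enforcing its time bounds. Let $\hat f$ be its output and define
$$F(\omega)=\mathbb 1[\hat f(\mathbf x(\omega))\ge\sigma\mu/2].$$
Use $O(p^{-2})$ fresh pairs from Lemma 2 to estimate $\mathbb E[\beta F(\omega)]$ within $p/10$, with probability at least $0.99$. Answer "planted" if the estimate exceeds $p/8$.

For null equations, $\mathbb E[\beta F]=0$ for every $F$. We therefore answer "planted" with probability at most $0.01$.

For planted equations, (13) shows that with probability at least $2/3-0.02$,
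$$\mathrm{err}(\hat f)\le\sigma^2N^{\alpha/2-\gamma-1}\le\frac{2\sigma^2p^{2\gamma-1}}N\le\frac{\sigma^2\mu^2p}{32}.$$
The last step uses $\mu^2p=10^{-4}p^{\gamma-1}/N$ and $p\to0$. Unreflected features have probability at least $1/2$. Each $\omega$ with $F(\omega)\ne\chi_{\mathbf s}(\omega)$ incurs squared error at least $\sigma^2\mu^2/4$. Hence
$$\mathbb P(F\ne\chi_{\mathbf s})\le p/4.\tag{14}$$
It follows that $\mathbb E[\chi_{\mathbf s}F]\ge3p/4$ and $\mathbb EF\le5p/4$. By Lemma 2,
$$\mathbb E[\beta F]\ge\frac12\Big(\frac{3p}4-\delta\cdot\frac{5p}4\Big)\ge\frac p4.$$
We therefore answer "planted" with probability at least $0.63$, for every secret $\mathbf s$.

The advantage exceeds $1/2$, and the running time is $\mathrm{poly}(N,d)=q^{O(k)}=q^{O(\sqrt m)}$. This contradicts Assumption 1. ∎

**Proof of Corollary 4.** Choose $\gamma\in(0,1)$ with $(1+C/2)\gamma<c$, and take $k,\ell,r,p,\delta,d$ as above. Use the Boolean features $\sqrt{k+1}\,\mathbf x(\omega)$ for uniform $\omega$. The disjunction of the bad coordinates equals $1-\chi_{\mathbf s}(\omega)$.

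Given $(\omega,\beta)$, output the label $0$ with probability $\frac25(1+\beta)$, and the label $1$ otherwise. For planted equations, the label $0$ then has conditional probability $\frac25+\frac15(\chi_{\mathbf s}-\Delta)$. Under classification noise of rate $2/5$, this probability would be $\frac25+\frac15\chi_{\mathbf s}$. The chi-square divergence per example is therefore at most $\delta^2/6$.

Take $\epsilon=p/4$. The learner uses at most
$$d^C\epsilon^{-2+c}\le16\,p^{-2+c-C\gamma/2}=o(\delta^{-2})$$
examples, so its input is within total variation $o(1)$ of a valid sample. With probability at least $2/3-o(1)$, the complement $F$ of its hypothesis satisfies (14). The same distinguisher then contradicts Assumption 1. ∎
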